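# Universal Gathering Plans: Synchronizing Every Planar Grid Maze in Almost Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A blind robot can be led through every cell of every grid maze with $n$ cells by one action sequence of polynomial length. We ask how long one sequence must be in order to *gather* all such mazes, so that in each of them the final position is independent of the initial one. Treating the mazes one by one gives an exponential bound. We show that a single computable plan gathers every finite planar grid maze with $n$ cells within $n^{O(\log\log n)}$ steps. The same plan takes polynomial time if the number of concave corners is bounded or if $n$ is prime. The grid geometry is needed: for general environments with reversible moves, we prove an exponential lower bound. Whether polynomial time is possible for all planar grid mazes remains open.

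## 1 Introduction

Suppose a sensorless robot is placed in a grid maze, and that it stays where it is whenever an action would take it into an obstacle. Timperi, LaValle, and LaValle [12] showed that certain fixed infinite action sequences, their *universal plans*, bring this robot to the goal in every finite maze. They also singled out a stronger property. Each maze has a *synchronizing* sequence, after which the position of the robot does not depend on where it started. Equivalently, if a robot is placed in every cell and all receive the same commands, then all end up in one cell. That sequence, however, is constructed from a map of the maze.

What does it cost to give up the map here as well? One can concatenate synchronizing sequences for all mazes with $n$ cells, but this takes $2^{O(n)}$ steps, and we know of no better bound in the literature. For reaching a goal, the exponential cost is avoided by using the fact that a single robot driven by random actions performs a reversible random walk. Two robots driven by the same actions do not. Indeed, we show that for general environments with reversible moves the exponential cost is unavoidable (Proposition 1). Our main result is that for planar grid mazes it almost disappears: one plan gathers each of them within $n^{O(\log\log n)}$ steps (Theorem 1).

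Why ask for gathering? Particles steered by a common external field, as in models of targeted drug delivery [3, 9], should arrive together, and an accurate map may be unavailable. Gathering is also sensorless localization: afterwards, anyone who obtains the map knows where the robot is. Finally, the simulations in [12] found that different executions of a plan tend to merge. It is natural to ask how far this can be guaranteed in the worst case.

## 2 Universal Gathering Plans

We organize the paper around two questions.

- **Q1:** Reversibility of the moves is enough for short plans that visit every state of every environment. Is it also enough for short plans that gather?
- **Q2:** How quickly can one plan gather every finite planar grid maze?

Section 3 answers Q1 in the negative. Section 4 gives an almost polynomial upper bound for Q2.

### 2.1 Synchronizing and Universal Sequences

Universal traversal sequences of polynomial length go back to Aleliunas et al. [1]. Funke, Nusser, and Storandt [6] give a cubic bound for visiting the goal in all grid mazes of a given size. These results allow different robots to reach the goal at different times.

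Gathering in a *known* maze takes polynomially many steps, by Mahadev et al. [9] and Becker et al. [3]. Fekete et al. [5] study the variant in which particles slide until they hit a wall. Grid mazes are Eulerian automata, so Kari's theorem [8] even gives $O(n^2)$ steps. In all of these results the sequence depends on the environment. Words that synchronize all synchronizing automata of a given size are surveyed in [2], and Gusev [7] shows that random inputs can need exponential time to synchronize an automaton.

The last step of our proof follows Kari in tracking the sizes of preimages. We use a random form of that argument, familiar from coupling from the past [11] and evolving sets [10]. The main work is to show that a random word, drawn without looking at the maze, changes the size of a given set with probability $n^{-O(\log\log n)}$.

### 2.2 Basic concepts and notation

The actions $U=\{\leftarrow,\rightarrow,\uparrow,\downarrow\}$ are identified with unit vectors. A *maze* is a finite connected set $X\subset\mathbb Z\times\mathbb Z$ with $n\ge2$ cells. As in [12], the action $u$ takes $x$ to $xu:=x+u$ if $x+u\in X$. Otherwise $u$ is *blocked* at $x$, and $xu:=x$. A finite action sequence is a *word*. We write $xw$ for the cell reached from $x$ by the word $w$, and $w^{-1}C:=\{x\mid xw\in C\}$. Logarithms are in base 2.

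**Definition 1 (Gathering).** A word $w$ *gathers* $X$ if $xw$ is the same for all $x\in X$.

A word gathers $X$ whenever one of its factors (contiguous subwords) does.

An *edge* is a pair of adjacent cells. A *segment* is a maximal horizontal or vertical run of cells, and its length is its number of cells. The following notion records the concave corners of a maze.

**Definition 2 (Elbow; bent edge).** Let $u,v\in U$ be perpendicular. A cell $a\in X$ is a *$(u,v)$-elbow* if $a+u,a+v\in X$ and $a+u+v\notin X$. The edges $\{a,a+u\}$ and $\{a,a+v\}$ are then *bent*. We denote by $s$ the number of cells that are elbows.

Words act on row vectors in $\mathbb R^X$ by $\delta_xA_w:=\delta_{xw}$. Put $\nabla_u:=A_u-I$. We write $\mathbf 1$ for the all-ones vector and $|\nu|$ for the sum of the entries of $\nu$. A *swarm* is a nonzero vector $m$ with nonnegative integer entries and $|m|\le n$. Words map swarms to swarms and never increase the size of the support.

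Each matrix $A_u+A_{-u}$ is symmetric with row sums 2. Hence the random walk $P:=\frac14\sum_uA_u$ has uniform stationary distribution and mean return time $n$. The expected time to reach a given neighbor is therefore at most $4n$, and so
$$\text{the expected time to reach any cell from any other is less than }4n^2.\tag{1}$$

## 3 Gathering in Reversible Environments

A *reversible environment* is a finite, strongly connected automaton over $U$ in which $xu=y\ne x$ implies $y(-u)=x$. The bound (1) holds for these environments, with the same proof. By a union bound as in [1], one word of polynomial length visits every state of every such environment with $n$ states, from every start. Gathering behaves differently.

**Proposition 1 (Reversibility does not suffice).** *For each $k\ge1$ there are $2^k$ reversible environments with $8k+4$ states such that each is gathered by some word of length $O(k)$, but every word that gathers all of them has length at least $2^k$.*

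*Proof.* Write $x\xrightarrow{u}y$ to mean $xu=y$ and $y(-u)=x$. Actions that are not specified are blocked. Let $u_i$ be $\rightarrow$ for odd $i$ and $\uparrow$ for even $i$. For $\alpha\in\{1,2\}^k$, build a tree $Y_\alpha$ from a root $z_0$ by adding, for $i=1,\dots,k$, two new vertices
$$z_{i-1}\xrightarrow{u_i}p_i^1\xrightarrow{u_i}p_i^2 .$$
Set $z_i:=p_i^{\alpha_i}$, and call the other new vertex $t_i$.

The environment consists of four copies of $Y_\alpha$, indexed by a *rail* and a *sheet* in $\{0,1\}$. States are written (vertex, rail, sheet). The copies are joined as follows:

- $(t_i,0,b)\xrightarrow{u_{i+1}}(t_i,1,b)$ for every $i$ and both sheets $b$;
- $(z_0,0,0)\xrightarrow{\uparrow}(z_0,1,0)$, on sheet 0 only;
- both actions $\pm u_{k+1}$ exchange $(z_k,1,0)$ and $(z_k,1,1)$.

This is a reversible environment. The added transitions use only actions that are blocked in $Y_\alpha$, so the first coordinate always moves as in $Y_\alpha$.

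To gather it, first apply $(\leftarrow\downarrow)^{2k}$, which brings every robot to $z_0$. Go to $t_1$ and apply $\uparrow$, so that all robots are on rail 1. Return to $z_0$ and apply $\downarrow$, so that the rail of each robot equals its sheet. Follow the tree to $z_k$ and apply $u_{k+1}$, so that all robots are on sheet 0. Finally, go to $t_k$ and apply $u_{k+1}$.

For the lower bound, follow the robots that start at $(z_0,0,0)$ and $(z_0,0,1)$. They always share their first coordinate. They can first come to the same sheet only when $\pm u_{k+1}$ is applied at $z_k$ while their rails differ. Their rails can become different only at $z_0$, and applying $\pm u_{i+1}$ at $t_i$ makes the rails equal. Thus a gathering word has a factor which, read in $Y_\alpha$ from $z_0$, never applies $\pm u_{i+1}$ at any $t_i$ and ends by applying $\pm u_{k+1}$ at $z_k$.

Suppose such factors for $\alpha\ne\alpha'$ begin at the same position of a word, and let $i$ be the first index at which $\alpha$ and $\alpha'$ differ. Both factors apply $\pm u_{i+1}$ at $p_i^1$ or $p_i^2$ at some time, and the two walks agree until this first happens. The vertex at which it happens is $t_i$ in one of the two trees, a contradiction. The $2^k$ factors therefore begin at different positions. $\square$

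## 4 Universal Gathering Plans for Grid Mazes

**Theorem 1 (Universal gathering plan).** *There are an absolute constant $c$ and a computable infinite plan $\tilde u$ with the following property. Every maze $X\subset\mathbb Z\times\mathbb Z$ with $n$ cells and $s$ elbows is gathered by a prefix of $\tilde u$ of length at most*
$$n^{c\log\log(s+4)}.$$
*If $n$ is prime, then a prefix of length at most $n^c$ suffices.*

The idea is as follows. Suppose that a set $C$ almost always contains the fraction $|C|/n$ of a swarm after a random word. We show that the same is then true of a part of the swarm that occupies at most half as many cells (Section 4.3). Repeating this leads to a swarm in a single cell, for which it is absurd. Each halving multiplies the exceptional probability by a polynomial in $n$, so direct iteration would give only $n^{O(\log n)}$. Section 4.4 shows that, with suitable waiting times between the halvings, $2^K-1$ of them cost only $K$ polynomial factors.

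### 4.1 Elbows in Planar Mazes

**Lemma 1 (Reaching a bent edge).** *Let $X$ be a maze that is not a rectangle, and let $e$ be a horizontal edge. There is an integer $t$ such that $e+(0,i)$ is an edge for every $i$ between $0$ and $t$, and the segment containing $e+(0,t)$ contains a bent edge. The symmetric statement holds for vertical edges.*

*Proof.* Let $H$ be the segment containing $e$. Let $G$ be the largest rectangle in $X$ that contains $H$ and is a union of rows $H+(0,i)$. Some cell of $X\setminus G$ is adjacent to $G$.

If this cell lies above $G$, then some cells of the top row have an upper neighbor and, by maximality, some do not. That row contains a bent edge. The case of a cell below $G$ is symmetric.

Otherwise some row $H+(0,t)$ continues in $X$, say to the right. Take such a row with $|t|$ minimal, and note that $t\ne0$. Its last cell in $G$ is a $(\rightarrow,v)$-elbow, where $v$ points towards $H$. $\square$

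Call a maze *elementary* if none of its elbows lies in a segment of length at least 3.

**Lemma 2 (Elementary mazes).** *The word $(\rightarrow\uparrow)^n(\rightarrow\downarrow)^n$ gathers every elementary maze with $n$ cells.*

*Proof.* A maze without elbows is a rectangle by Lemma 1, and $(\rightarrow\uparrow)^n$ gathers it.

Otherwise let $a$ be a $(u,v)$-elbow. Both of its segments have length 2. Thus $a+u$ and $a+v$ are its only neighbors, and the only possible further neighbor of $a+u$ is $a+u-v$. If that cell is present, then $a+u$ is a $(-u,-v)$-elbow. The same reasoning applies to $a+v$. Continuing in both directions, we find that $X$ is a path whose steps alternate between $\rightarrow$ and $\uparrow$, or between $\rightarrow$ and $\downarrow$. One of the two halves of the word takes every robot to the end of this path. $\square$

Until the proof of Theorem 1, we assume that $X$ is not elementary. The random words below have distributions invariant under the symmetries of the square. We may therefore assume that some $(\rightarrow,\uparrow)$-elbow is the $p$-th cell from the left in a horizontal segment of length $k\ge3$, where $1\le p<k$.

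Let $\mathcal H$ be the set of all horizontal segments of length $k$, and write $H_1,\dots,H_k$ for the cells of $H\in\mathcal H$ from left to right. Define
$$\Sigma:=\{H_p\mid H\in\mathcal H,\ H_p\text{ is a }(\rightarrow,\uparrow)\text{-elbow}\}.$$
Then $\varnothing\ne\Sigma\ne X$ and $|\Sigma|\le s$.

### 4.2 A Random Action Sequence

Put $\ell:=20n^3$ and $q:=12n^3\ell$.

**Definition 3 (Block).** A *block* is a random word $\sigma$ drawn as follows. Choose one of the alphabets $U$, $\{\leftarrow,\rightarrow\}$, $\{\uparrow,\downarrow\}$ uniformly. Independently, choose a length uniformly from $\{0,\dots,\ell-1\}$. Then choose that many letters independently and uniformly from the alphabet.

Different blocks are always independent. The distribution of a block depends only on $n$, and the symmetry of $A_u+A_{-u}$ gives
$$\mathbb E\,\mathbf 1A_\sigma=\mathbf 1.\tag{2}$$

We also need a standard mixing estimate. Let $g\perp\mathbf 1$ be a unit eigenvector of $P$ with eigenvalue $\rho$, and let $b(x)$ be the number of actions blocked at $x$. Summing over edges $\{x,y\}$, we have
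$$4(1-\rho)=\sum_{\{x,y\}}(g(x)-g(y))^2,\qquad 4(1+\rho)=\sum_{\{x,y\}}(g(x)+g(y))^2+2\sum_xb(x)g(x)^2.$$
Choose $x$ with $g(x)^2\ge1/n$. In the first identity, apply Cauchy–Schwarz along a path from $x$ to a cell where $g$ has the opposite sign. In the second, apply it along the path from $x$ to the right end of its horizontal segment. Both right-hand sides are then at least $n^{-2}$, so $|\rho|\le1-1/(4n^2)$. Hence every swarm $m$ satisfies
$$\big\|nmP^\ell-|m|\mathbf 1\big\|_1\le n^{5/2}e^{-5n}<\frac1{2n}.\tag{3}$$

**Definition 4 (Closed subspace; null vector).** A *test function* is a map $X\to\{-n,\dots,n\}$. A subspace $N\subset\mathbb R^X$ is *closed* if it is the orthogonal complement of a set of test functions. Given a closed $N$, a vector $\nu$ is *$j$-null* if, for blocks $\sigma_1,\dots,\sigma_j$,
$$\Pr\big(\nu A_{\sigma_1}\cdots A_{\sigma_j}\notin N\big)<q^{-j}.$$

Thus $\nu$ is $0$-null exactly when $\nu\in N$. An integer vector at $\ell^1$-distance less than $1/n$ from a closed subspace belongs to it, because its inner product with each defining test function is an integer of absolute value less than 1.

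**Lemma 3 (Rules for null vectors).** *Let $N$ be closed and $j\ge1$.*

*(a) If $\nu$ is $j$-null and $E$ is a set of words with $\Pr(\sigma\in E)\ge1/q$, then $\nu A_w$ is $(j-1)$-null for some $w\in E$. In particular, $\nu$ and all $\nu A_u$, $u\in U$, are $(j-1)$-null.*

*(b) A linear combination of two $j$-null vectors is $(j-1)$-null.*

*(c) If $m$ is a swarm and $m\nabla_u$ is $j$-null for all $u\in U$, then $nm-|m|\mathbf 1$ is $(j-1)$-null.*

*Proof.* (a) Otherwise, conditioning on $\sigma_1$ shows that the probability in Definition 4 is at least $q^{-1}q^{-(j-1)}$. The empty word has probability $1/\ell$, and each one-letter word has probability at least $1/(12\ell)$.

(b) Condition on $\sigma_1$ being empty. The probability that the combination lies outside $N$ after $j-1$ blocks is less than $2\ell q^{-j}\le q^{-(j-1)}$.

(c) Let $w$ be a concatenation of $j-1$ blocks, and put
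$$\eta(w):=\sum_{u\in U}\Pr{}_\sigma\big(m\nabla_uA_\sigma A_w\notin N\big).$$
Since $\mathbb E\eta<4q^{-j}$, we have $\Pr(\eta>4/q)<q^{-(j-1)}$. Fix $w$ with $\eta(w)\le4/q$. If $\sigma'$ is a block conditioned on using the alphabet $U$, then
$$mP^\ell-m=m(P-I)\sum_{t=0}^{\ell-1}P^t=\frac\ell4\sum_{u\in U}\mathbb E\,m\nabla_uA_{\sigma'}.$$
The conditioning increases probabilities by a factor of at most 3, and $\|m\nabla_uA_{\sigma'}A_w\|_1\le2n$. Therefore the distance from $n(mP^\ell-m)A_w$ to $N$ is at most
$$n\cdot\frac\ell4\cdot2n\cdot3\eta(w)\le\frac1{2n}.$$
By (3), the integer vector $(nm-|m|\mathbf 1)A_w$ is at distance less than $1/n$ from $N$, and so it lies in $N$. $\square$

Each derivation in the rest of this subsection and in Section 4.3 uses Lemma 3 a number of times bounded by an absolute constant. Within these derivations we omit $j$ and simply say *null*. We record two consequences of the rules.

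**Moving dominoes.** The *domino* of an edge $\{x,x+u\}$, with $u\in\{\rightarrow,\uparrow\}$, is the vector $\delta_{x+u}-\delta_x$. For $u\in U$ and $1\le t\le n$, let $E(u,t)$ be the set of words over $\{u,-u\}$ whose partial sums stay in $\{0,u,\dots,tu\}$ and whose total sum is $tu$.

Simple random walk on $\mathbb Z$, started at 0, reaches $t$ before $-1$ with probability $1/(t+1)$, and the expected time to reach one of the two is $t$. So it reaches $t$ first, in fewer than $\ell$ steps, with probability at least $1/(t+1)-t/\ell\ge1/(2t+2)$. Consequently
$$\Pr\big(\sigma\in E(u,t)\big)\ge\frac1{6\ell(t+1)}\ge\frac1q.$$
Every word in $E(u,t)$ acts on the domino of an edge $e$ as follows.

- If $e$ is parallel to $u$, the result is the domino of $e+tu$ when that is an edge of the same segment. Otherwise the two endpoints merge at the end of the segment, and the result is 0.
- If $e$ is perpendicular to $u$ and $e+iu$ is an edge for all $0\le i\le t$, the result is the domino of $e+tu$.

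By rule (a), these moves preserve nullness. The first one applies equally to linear combinations of dominoes parallel to $u$.

**Turning at an elbow.** Let $m$ be a swarm supported on $(u,v)$-elbows, for a fixed pair $(u,v)$. At such an elbow $a$, the actions $u$ and $v$ are unblocked, while $v$ is blocked at $a+u$. This gives
$$m\nabla_uA_{-u}=-m\nabla_{-u},\qquad m\nabla_u\nabla_v=-m\nabla_v,\qquad m\nabla_vA_{-v}=-m\nabla_{-v}.$$
Together with Lemma 3, these identities show that
$$\text{if }m\nabla_u\text{ is null, then }nm-|m|\mathbf 1\text{ is null.}\tag{4}$$

### 4.3 Splitting a Swarm

We first show that $\Sigma$ tells any two robots apart, and then that the part of a null swarm lying in $\Sigma$ is again null.

**Lemma 4 (Separation).** *There is an absolute constant $c_1$ such that, for any two distinct cells $x,y$, a concatenation of $c_1$ blocks takes exactly one of them into $\Sigma$ with probability at least $q^{-c_1}$.*

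*Proof.* Let $N$ be the orthogonal complement of the indicator function $1_\Sigma$. If the claim fails, then $\delta_x-\delta_y$ is $c_1$-null. We take $c_1$ larger than the number of rule applications below.

Let $E$ be the set of words $w$ such that some action is blocked at exactly one of $xw$ and $yw$. Apply uniformly random actions. Until the word read so far first belongs to $E$, the two robots keep their displacement $y-x$. This displacement is impossible when the first robot is at a cell maximizing the inner product with $y-x$. By (1), with probability at least $1/2$ some prefix of length less than $8n^2\le\ell$ belongs to $E$. Hence $\Pr(\sigma\in E)\ge1/(6\ell)\ge1/q$.

By rule (a), $\delta_{xw}-\delta_{yw}$ is null for some $w\in E$. Apply $\nabla_u$, where $u$ is blocked at exactly one of these two cells. We obtain a null domino. Since $X$ has an elbow, it is not a rectangle, so by Lemma 1 we can move this domino to a bent edge in at most two moves. Now (4) shows that $n\delta_a-\mathbf 1$ is null for some cell $a$. In particular this vector lies in $N$, so $|\Sigma|=n1_\Sigma(a)$. This contradicts $0<|\Sigma|<n$. $\square$

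For a vector $m$, let $m_\Sigma$ agree with $m$ on $\Sigma$ and vanish elsewhere.

**Lemma 5 (Filtering).** *There is an absolute constant $c_2$ such that, for every closed $N$ and every $j\ge c_2$, if a swarm $m$ is $j$-null, then $m_\Sigma$ is $(j-c_2)$-null.*

*Proof.* For $\xi:\mathcal H\to\mathbb R$ and $1\le i<k$, put
$$d_i(\xi):=\sum_{H\in\mathcal H}\xi(H)\,(\delta_{H_{i+1}}-\delta_{H_i}).$$
If one of these vectors is null, then so is any other, by a single move along the segments. We then call $\xi$ null.

*Step 1: if a vector $\nu$ is null and $1\le i\le k$, then $H\mapsto\nu(H_i)$ is null.* Consider linear combinations of horizontal dominoes. Let $G_t$ be the move by $(t,0)$ followed by the move by $(-t,0)$, with $G_0$ the identity. It retains the dominoes that can be shifted by $(t,0)$ within their segments and deletes the others. For $i<k$, the operator
$$(G_{-(i-1)}-G_{-i})(G_{k-1-i}-G_{k-i})$$
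therefore retains exactly the $i$-th domino of each segment in $\mathcal H$. Applying it to $\nu\nabla_\rightarrow$ proves the claim for $i<k$. For $i=k$, apply the operator with index $k-1$ to $-\nu\nabla_\leftarrow$.

*Step 2: multiplication by an elbow detector.* Let $\beta_i(H)$ be 1 if $\uparrow$ is blocked at $H_i$, and 0 otherwise. Put $z:=\beta_{p+1}-\beta_p$. We claim that if $\xi$ is null, then so is the pointwise product $z\xi$.

Since $k\ge3$, we can choose $\varepsilon\in\{1,-1\}$ such that $p+\varepsilon$ and $p+1+\varepsilon$ both lie in $\{1,\dots,k\}$. For $i\in\{p,p+1\}$, the vector
$$\nu_i:=\sum_{H\in\mathcal H}\xi(H)\,(\delta_{H_{i+\varepsilon}}-\delta_{H_i})A_\uparrow$$
is null. The cells that $\uparrow$ sends to $H_i$ are the cell below it, if present, and $H_i$ itself, if $\beta_i(H)=1$. Extending $\xi$ by zero to translates that are not in $\mathcal H$, we get
$$\nu_i(H_i)=\xi\big(H-(\varepsilon,1)\big)-\xi\big(H-(0,1)\big)-\beta_i(H)\xi(H).$$
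The first two terms do not depend on $i$. Hence $\nu_p(H_p)-\nu_{p+1}(H_{p+1})=z(H)\xi(H)$, and Step 1 proves the claim.

*Step 3: conclusion.* The function $z$ takes values in $\{-1,0,1\}$, and $z(H)=1$ exactly when $H_p\in\Sigma$. Take $\xi(H):=m(H_p)$. By Step 1 and two uses of Step 2, the function $\frac12(z^2+z)\xi$ is null. Its image under $d_p$ is $m_\Sigma\nabla_\rightarrow$.

We may assume $m_\Sigma\ne0$. Then (4) shows that $nm_\Sigma-|m_\Sigma|\mathbf 1$ is null. Since $m$ is null, so are all $m\nabla_u$, and rule (c) shows that $nm-|m|\mathbf 1$ is null. Thus $\mathbf 1$ is null, and hence so is $m_\Sigma$. $\square$

Put $\kappa:=c_1+c_2+1$.

**Proposition 2 (Halving).** *Let $N$ be closed and let $m$ be a $\kappa$-null swarm. Then $N$ contains a swarm $m'$ with $|m'|<n$ and*
$$|\operatorname{supp}m'|\le\max\big\{1,\ \min\{s,\tfrac12|\operatorname{supp}m|\}\big\}.$$

*Proof.* By rule (a), $m\in N$. If $m$ is supported on a single cell $x$, take $m':=\delta_x$.

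Otherwise choose distinct $x,y\in\operatorname{supp}m$. Among the words that separate $x$ and $y$ in Lemma 4, some $w$ makes $\bar m:=mA_w$ a $(\kappa-c_1)$-null vector. If none did, the probability in Definition 4 would be at least $q^{-c_1}q^{-(\kappa-c_1)}$. By Lemma 5 and rule (b), both $\bar m_\Sigma$ and $\bar m-\bar m_\Sigma$ lie in $N$. They are swarms with disjoint supports, and the first is supported on at most $s$ cells. Let $m'$ be the one with the smaller support. $\square$

### 4.4 Repeated Thresholding in a Markov Chain

This subsection does not involve mazes. Let $M$ be a transition matrix on a finite set $\Omega$, with a stationary distribution $\pi$. No reversibility is assumed. Fix an integer $\Lambda>20$ and put $\theta:=20/\Lambda$. For an integer $W\ge1$ and a set $B\subset\Omega$, define
$$M_W:=\frac1W\sum_{t=1}^WM^t,\qquad T_W(B):=\{\omega\mid(M_W1_B)(\omega)>\theta\}.$$
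If $B$ is a set of bad states, then $T_W(B)$ consists of the states that risk being bad after a random wait of at most $W$ steps. Markov's inequality allows a loss of a factor $1/\theta$ in measure at every application. The next lemma does exponentially better by varying $W$. Its recursive schedule resembles the one used in reversible simulation [4].

**Lemma 6 (Repeated thresholding).** *Let $\mathcal T_0$ be the identity and $\mathcal T_{r+1}:=\mathcal T_r\circ T_{\Lambda^r}\circ\mathcal T_r$. Then $\mathcal T_r$ is a composition of $2^r-1$ maps $T_W$ with $W\le\Lambda^r$, and for every $B\subset\Omega$,*
$$\pi(\mathcal T_r(B))\le3\Lambda^r\pi(B).$$

*Proof.* The first assertion is immediate, as is the monotonicity of $\mathcal T_r$ under inclusion. Write $\|\cdot\|$ for the norm of $L^1(\pi)$, and define the seminorm $D(h):=\|h-Mh\|$. Since $M$ is a contraction of $L^1(\pi)$, telescoping gives
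$$D(M_Wh)\le D(h),\qquad D(M_Wh)\le\frac{2\|h\|}W,\qquad\|M_Wh-h\|\le WD(h).\tag{5}$$
We also use a discrete form of Kato's inequality:
$$D\big((h-1)_+\big)\le D(h).\tag{6}$$
To see this, put $g:=(h-1)_+$. Convexity gives $Mg\ge(Mh-1)_+$, and so $g-Mg\le(h-Mh)_+$. Both $g-Mg$ and $h-Mh$ have mean zero under $\pi$, so the norm of each is twice the mean of its positive part. This proves (6).

We show by induction on $r$ that every $h\ge0$ satisfies
$$\pi\big(\mathcal T_r(\{h\ge1\})\cap\{h=0\}\big)\le\Lambda^rD(h).\tag{7}$$
For $r=0$ the set is empty. Assume (7) for $r$, fix $h\ge0$, and write $W:=\Lambda^r$ and $D:=D(h)$. We follow the set $\{h\ge1\}$ through the three factors of $\mathcal T_{r+1}$.

First, apply (7) and (6) to $(2h-1)_+$. This gives
$$\mathcal T_r(\{h\ge1\})\subset\{h>\tfrac12\}\cup E_1,\qquad\pi(E_1)\le2WD.$$

Second, put $g:=M_W(2h+1_{E_1})$. Then
$$T_W\big(\mathcal T_r(\{h\ge1\})\big)\subset\{g>\theta\},$$
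and (5) gives $D(g)\le2D+2\pi(E_1)/W\le6D$.

Third, apply (7) and (6) to $(2g/\theta-1)_+$, which is at least 1 on $\{g>\theta\}$. This gives
$$\mathcal T_{r+1}(\{h\ge1\})\subset\{g>\theta/2\}\cup E_2,\qquad\pi(E_2)\le12WD/\theta.$$

On $\{h=0\}$ we have $g=2(M_Wh-h)+M_W1_{E_1}$, and by (5) the right-hand side has norm at most $4WD$. By Markov's inequality, $\pi(\{g>\theta/2\}\cap\{h=0\})\le8WD/\theta$. Adding $\pi(E_2)$ gives at most $20WD/\theta=\Lambda^{r+1}D$, which proves (7) for $r+1$.

Finally, take $h=1_B$. Since $D(1_B)\le2\pi(B)$, we obtain $\pi(\mathcal T_r(B))\le(1+2\Lambda^r)\pi(B)$. $\square$

### 4.5 Proof of the Gathering Bound

From now on, let $\Lambda:=60nq^\kappa$, so that $\theta=1/(3nq^\kappa)$. Define
$$K(X):=\begin{cases}1,&\text{if $n$ is prime},\\ \lceil\log\log(s+4)\rceil+1,&\text{otherwise}.\end{cases}$$
Write $K:=K(X)$ and $L:=2\Lambda^K$. A *stage* is a concatenation of $\kappa$ blocks. An *epoch* is a concatenation of a random number of stages, this number being $t\ge0$ with probability $L^{-1}(1-L^{-1})^t$.

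**Proposition 3 (Preimages change size).** *Let $X$ be a non-elementary maze and $\varnothing\ne C\subsetneq X$. An epoch $w$ satisfies*
$$\Pr\big(|w^{-1}C|\ne|C|\big)\ge\frac1{3\Lambda^K}.$$

*Proof.* Let $\Omega$ be the finite set of swarms $\mu$ with $|\mu|=n$. Consider the chain $M$ that jumps from $\mu$ to $\mathbf 1$ with probability $1/L$, and otherwise applies one stage to $\mu$. The distribution $\pi$ of $\mathbf 1A_w$, for an epoch $w$, is stationary for $M$.

Let $f:=n1_C-|C|$. This is a test function that vanishes nowhere. Put $B_0:=\{\mu\in\Omega\mid\langle\mu,f\rangle\ne0\}$. Since $\langle\mathbf 1A_w,f\rangle=n(|w^{-1}C|-|C|)$, the probability in the statement is $\pi(B_0)$. Suppose that it is less than $1/(3\Lambda^K)$.

Let $R:=2^K-1$. Lemma 6 provides integers $W_1,\dots,W_R\le L/2$ such that the sets $B_i:=T_{W_i}(B_{i-1})$ satisfy $\pi(B_R)<1$.

For $S\subset\Omega$, let $\operatorname{cl}S$ be the orthogonal complement of the set of all test functions orthogonal to $S$. This is a closed subspace containing $S$. For $i=R,R-1,\dots,0$, we construct a set $S_i\subset\Omega\setminus B_i$ with $|S_i|\le n$ and a swarm $m_i\in\operatorname{cl}S_i$. To begin, choose any $m_R\in\Omega\setminus B_R$ and set $S_R:=\{m_R\}$.

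Suppose $S_i$ and $m_i$ are given, with $i\ge1$. Let $v$ be a concatenation of $t$ stages, where $t$ is uniform in $\{1,\dots,W_i\}$. With probability at least $1/2$, the chain $M$ makes no jump in $t$ steps. Each $\mu\in S_i$ lies outside $T_{W_i}(B_{i-1})$, and therefore
$$\Pr(\mu A_v\in B_{i-1})\le2\theta.$$
Call $v$ *good* if $\mu A_v\notin B_{i-1}$ for all $\mu\in S_i$. The probability that $v$ is not good is at most $2n\theta<q^{-\kappa}$.

Let $S_{i-1}$ be a maximal linearly independent subset of
$$\{\mu A_v\mid\mu\in S_i,\ v\text{ good}\},$$
and let $N:=\operatorname{cl}S_{i-1}$. Then $S_{i-1}$ avoids $B_{i-1}$ and has at most $n$ elements.

We claim that $m_iA_v\in N$ for every good $v$. Let $g$ be a test function orthogonal to $S_{i-1}$. It is orthogonal to $\mu A_v$ for all $\mu\in S_i$. Thus the test function $x\mapsto g(xv)$ is orthogonal to $S_i$, and hence to $m_i$. This says that $\langle m_iA_v,g\rangle=0$, as claimed.

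Fix $t$ and the first $t-1$ stages so that the conditional probability that $v$ is not good remains below $q^{-\kappa}$. Let $v'$ be the word formed by these $t-1$ stages. The last stage consists of $\kappa$ fresh blocks, so $m_iA_{v'}$ is $\kappa$-null with respect to $N$. Let $m_{i-1}\in N$ be the swarm that Proposition 2 produces from it. This completes the construction.

Since $S_0$ avoids $B_0$, the function $f$ is orthogonal to $S_0$, and hence
$$\langle m_0,f\rangle=0.$$
If $n$ is prime, this says that $n$ divides $|C|\,|m_0|$, which is impossible because both factors lie strictly between 0 and $n$.

If $n$ is not prime, then $2^K\ge2\log(s+4)\ge2+\log s$, and so $R-1\ge\log s$. The support of $m_{R-1}$ has at most $s$ cells, and each of the remaining $R-1$ steps at least halves the support until one cell is left. Thus $m_0$ is supported on one cell. This is also impossible, since $f$ vanishes nowhere. $\square$

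*Proof (Theorem 1).* Let $X$ be non-elementary, and let $w_1,w_2,\dots$ be independent epochs. Consider the word $w_t\cdots w_1$, in which new epochs are added at the front, and put
$$Z_t:=\sum_{x\in X}\big|(w_t\cdots w_1)^{-1}\{x\}\big|^2\le n^2.$$
By (2), every set $C$ satisfies $\mathbb E|w_{t+1}^{-1}C|=|C|$. The conditional expectation of $Z_{t+1}-Z_t$ is therefore the sum of the variances of the new preimage sizes. If $w_t\cdots w_1$ does not gather $X$, then one of the preimages is nonempty and proper, and Proposition 3 bounds this sum below by $1/(3\Lambda^K)$.

The probability $\gamma_t$ that $t$ epochs fail to gather $X$ is nonincreasing in $t$. Summing the increments of $Z$ gives $t\gamma_t\le3\Lambda^Kn^2$. Hence $t:=12n^2\Lambda^K$ epochs gather $X$ with probability at least $3/4$. By Markov's inequality, they contain at most $4tL$ stages with probability at least $3/4$. Their concatenation is a prefix of a sequence of independent stages. It follows that
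$$4tL=96n^2\Lambda^{2K}$$
independent stages gather $X$ with probability at least $1/2$. The distribution of this word depends only on $n$ and $K$.

Up to translation there are fewer than $16^n$ mazes with $n$ cells, since a maze is determined by a walk of $2n-2$ steps around a spanning tree. Concatenate $4n$ independent copies of the random word above. With positive probability, the result gathers all non-elementary mazes with $n$ cells and $K(X)=K$. Adding the word of Lemma 2 covers the elementary ones. Each stage has fewer than $\kappa\ell$ letters and $\Lambda=n^{O(1)}$, so the total length is at most $n^{c_3K}$ for an absolute constant $c_3$.

For $n\ge2$ and $K\ge1$, let $\tilde u_{n,K}$ be the first word, ordered by length and then lexicographically, that gathers all mazes with $n$ cells and $K(X)=K$. It can be found by exhaustive search, and its length is at most $n^{c_3K}$. Let $\tilde u$ be the concatenation of these words in increasing order of $n^K$, with ties broken by $n$.

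At most $n^{2K}$ pairs $(n',K')$ satisfy $(n')^{K'}\le n^K$. Thus the prefix of $\tilde u$ that ends with $\tilde u_{n,K}$ has length at most $n^{(c_3+2)K}$. Since $K(X)\le3\log\log(s+4)$, and $K(X)=1$ for prime $n$, the theorem holds with $c:=3(c_3+2)$. $\square$

One may follow each $\tilde u_{n,K}$ by a universal traversal word of polynomial length for mazes with $n$ cells. This changes only the constant $c$. The resulting plan is universal in the sense of [12], and it carries all the robots through every cell *together* within the same time bound.

## 5 Conclusions

One fixed plan removes all dependence on the initial state in every finite planar grid maze within $n^{O(\log\log n)}$ steps, whereas general reversible environments require exponentially many. The grid geometry enters through Proposition 2, which splits a swarm at a concave corner. Lemma 6 keeps the cost of repeated splitting low and applies to any finite Markov chain.

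We have not proved a polynomial bound for all planar mazes. We conjecture that one holds, as it does for a bounded number of elbows and for a prime number of cells. Our deterministic plan is found by exhaustive search, and an efficient construction would be desirable. The proof also relies on long stretches of purely horizontal or purely vertical actions, and on two dimensions. It therefore leaves open the gathering time of uniformly random actions, and that of mazes in higher dimensions.
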